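# A Short Proof of Efficiency for Difference Based Estimators of Moderately Growing Order in the Partial Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The efficiency theorem of Wang, Brown and Cai for the difference based estimator in the partial linear model is revisited. It assumes that the smoothness indices of the nonparametric component and of the conditional mean of the regressors satisfy $\alpha+\gamma>1/2$. We give a short proof that reduces it to the central limit theorem for i.i.d. vectors and needs only second moments. One hypothesis is added: the order $m$ of the differences must not grow too fast. Without it the theorem is false, since $m\to\infty$ and $m=o(n)$ do not suffice even for linear functions. If the regressors have fourth moments, or the difference sequences are bounded in $\ell^1$, our condition is $\sqrt n\,(m/n)^{(\alpha\wedge1)+(\gamma\wedge1)}\to0$. It cannot be weakened when $\alpha,\gamma$ are both below 1 or both at least 1. In general we replace $\gamma\wedge1$ by $\gamma\wedge\frac12$.

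**AMS 2000 subject classifications:** Primary 62G05; secondary 62G20.

**Keywords and phrases:** Asymptotic efficiency, asymptotic linearity, difference sequence, partial linear model.

## 1. Introduction

A partial linear model lets some covariates act linearly and leaves the effect of another one unspecified. The observations are

$$Y_i=a+X_i'\beta+f(U_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with $X_i\in\mathbb R^p$, $U_i\in[0,1]$, and unknown $a$, $\beta$ and $f$. The errors are i.i.d., have mean 0 and variance $\sigma^2<\infty$, and are independent of the covariates. Our concern is the estimation of $\beta$.

### Literature Review

Yatchew [9, 10] removed $f$ by differencing neighboring observations, using the difference sequences of Hall, Kay and Titterington [5]. He assumed that $f$ and $h(u)=E(X\mid U=u)$ have bounded derivatives. The main theorem of Wang, Brown and Cai [8, Theorem 5] asserts efficiency as soon as the smoothness indices of $f$ and $h$ satisfy $\alpha+\gamma>1/2$. Later work treats multivariate $U$ [1] and the choice of the sequence [11].

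The proof in [8] bounds the variances of lagged products of the sorted regressors and finds the limits of the matrices in a sandwich covariance. It then appeals to a central limit theorem for the differenced errors, whose range of dependence grows with $n$. We know of no later simplification.

Our argument follows a scheme that is familiar for other estimators. Splitting $X$ into $h(U)$ and a residual is central to Robinson [6], Speckman [7] and Chen [3], and is also used in [9, 10]. For series estimators, Donald and Newey [4] bound the remainders by conditional second moments and the bias by a product of two approximation errors. Such a product appears in [8] too. The contribution here is to carry out this scheme for general difference sequences of growing order.

### Main Results

Let $L$ be the differencing matrix and let $V$ be the matrix of residuals $X_i-h(U_i)$. The proof rests on one observation: $L'LX$ is close to $V$ in mean square. Therefore $\hat\beta-\beta$ is, to first order, a fixed matrix times the average of the i.i.d. vectors $V_i\epsilon_i$. No lagged products, sandwich covariance or limit theorem for dependent variables are needed. The growth of the order is essential here: Yatchew's estimator of fixed order is not asymptotically linear (see [2]).

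The statement in [8] needs one correction. It places no explicit condition on the order $m$, and its proof allows any $m\to\infty$ with $m=o(n)$. In that generality it is false (Theorem 3). Theorem 2 proves it under an explicit upper bound on the growth of $m$. It covers all $\alpha+\gamma>1/2$, all the difference sequences of [8], and all the designs of [8] with finite second moments. When $X$ and $U$ are independent, $m=o(n)$ is the only upper bound needed (Theorem 1).

### Estimation Procedure

Relabel the observations so that $U_1\le\dots\le U_n$. Choose $m=m_n$ and numbers $d_1,\dots,d_{m+1}$ with $\sum d_t=0$ and $\sum d_t^2=1$. Define the $(n-m)\times n$ matrix $L$ by

$$(Ly)_i=\sum_{t=1}^{m+1}d_t\,y_{i+t-1}.$$

Let $X$ be the matrix with rows $X_i'$ and put $Z=LX$. The estimator is

$$\hat\beta=(Z'Z)^{-1}Z'LY,\tag{2}$$

defined arbitrarily if $Z'Z$ is singular.

Section 2 states the result for independent $X$ and $U$, and Section 3 the general one. All proofs are in Section 4.

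## 2. Independent Case

We use the smoothness classes of [8]. Let $\ell$ be the largest integer strictly below $\alpha>0$. A function $g$ on $[0,1]$ belongs to $\Lambda^\alpha(M)$ if $|g^{(k)}|\le M$ for $0\le k<\ell$ and

$$|g^{(\ell)}(x)-g^{(\ell)}(y)|\le M|x-y|^{\alpha-\ell}.$$

Put $c_k=\sum_{t=1}^{m+1-k}d_td_{t+k}$, so that $c_0=1$ and $c_k=0$ for $k>m$. As in [8], we assume throughout that

$$m\to\infty,\qquad m/n\to0,\qquad \sum_{k=1}^mc_k^2=O(1/m).\tag{3}$$

The example given there is

$$d_1=\sqrt{m/(m+1)},\qquad d_2=\dots=d_{m+1}=-d_1/m.\tag{4}$$

It has $c_k=-k/\{m(m+1)\}$ for $1\le k\le m$, and $\sum|d_t|\le2$.

**Theorem 1** *Let the $X_i$ be i.i.d. with nonsingular covariance matrix $\Sigma_X$. Suppose that either $U_i=i/n$, or the $U_i$ are an i.i.d. sample, independent of the $X_i$, from a density bounded away from 0 on $[0,1]$. If $f\in\Lambda^\alpha(M)$ for some $\alpha>0$ and (3) holds, then*

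$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,\sigma^2\Sigma_X^{-1}).$$

This is Theorem 1 of [8].

**Remark 1** In places [8] reverses the sequence $d$, or uses only $n-m-1$ differences. Reversal leaves the $c_k$ unchanged. Omitting the last difference adds one index to the set $\mathcal E$ of Section 4 and affects no order of magnitude.

## 3. Dependence Case

Now let the pairs $(X_i,U_i)$, before sorting, be i.i.d. copies of a pair $(X_0,U_0)$ with $E|X_0|^2<\infty$. Assume that $U_0$ has a density bounded below by $c>0$ on $[0,1]$. Define

$$h(u)=E(X_0\mid U_0=u),\qquad S(u)=E(X_0'X_0\mid U_0=u),$$

$$V_i=X_i-h(U_i),\qquad \Sigma_*=E(V_0V_0').$$

Assume that $f\in\Lambda^\alpha(M)$, that each coordinate of $h$ lies in $\Lambda^\gamma(M)$, where $\alpha,\gamma>0$, and that $\Sigma_*$ is nonsingular.

**Theorem 2** *Under these assumptions, suppose that $\alpha+\gamma>1/2$, that (3) holds, and that*

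$$\sqrt n\,(m/n)^\rho\to0,\tag{5}$$

*in one of the following two cases:*

*(i) $\rho=(\alpha\wedge1)+(\gamma\wedge\frac12)$;*

*(ii) $\rho=(\alpha\wedge1)+(\gamma\wedge1)$, and either $\sum_t|d_t|=O(1)$ or $E\,S(U_0)^2<\infty$.*

*Then $\hat\beta$ is asymptotically efficient in the sense of [8]. More precisely,*

$$\sqrt n(\hat\beta-\beta)=\Sigma_*^{-1}\frac1{\sqrt n}\sum_{i=1}^nV_i\epsilon_i+o_p(1)\xrightarrow{d}N(0,\sigma^2\Sigma_*^{-1}),\tag{6}$$

*and the remainder is $o_p(1)$ uniformly over $f\in\Lambda^\alpha(M)$.*

**Remark 2** In both cases $\rho>1/2$, and (5) reads $m=o(n^{1-1/(2\rho)})$. Thus $m=\lceil\log n\rceil$ is admissible whenever $\alpha+\gamma>1/2$.

**Remark 3** Case (i) asks no more of the distribution than [8] does. Second moments are needed for $\Sigma_*$ to exist. Nonsingularity follows from the joint density assumed in [8], because for $z\ne0$ the set $\{(x,u):z'x=z'h(u)\}$ has Lebesgue measure zero.

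Case (ii) covers the sequence (4). It also covers every sequence satisfying (3) when $E|X_0|^4<\infty$. That moment is used implicitly in [8], where the variance of $Z'Z/n$ is taken.

The next result shows that (5) cannot be omitted. It plays no part in the proof of Theorem 2. For $0<s<1$ let $W_s(u)=\sum_{j\ge0}2^{-js}\cos(2\pi2^ju)$ be the Weierstrass function, which is Hölder continuous of order $s$.

**Theorem 3** *Let $p=1$, let $U_0$ be uniform on $[0,1]$, and let $V_0$ be standard normal and independent of $U_0$. Let the errors be standard normal. Use the sequence (4) with $m\to\infty$ and $m/n\to0$. Consider either of the models*

*(a) $f(u)=h(u)=u-\frac12$, with $\rho=2$;*

*(b) $f=W_\alpha$ and $h=W_\gamma$, where $0<\alpha,\gamma<1$, with $\rho=\alpha+\gamma$.*

*Then $\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,1)$ if and only if (5) holds.*

**Remark 4** Model (a) meets the hypotheses of [8, Theorem 5] for every $\alpha$ and $\gamma$ with $\alpha+\gamma>1/2$. Yet the conclusion fails unless $m=o(n^{3/4})$. The discrepancy arises in Section 6.2 of [8], where the differences of $f$ are assigned the order $n^{-\alpha}$ without their dependence on $m$.

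By Theorem 3, the condition in case (ii) is best possible when $\alpha,\gamma<1$ and when $\alpha,\gamma\ge1$. We do not claim this for other pairs, or for case (i) when $\gamma>1/2$.

Here is the observation behind all three theorems. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

**Lemma 1** *Assume (3) and the model of Theorem 1 or of this section. Let $V$ be the matrix with rows $V_i'$. Then*

$$|L'LX-V|=o_p(\sqrt n).$$

In the model of Theorem 1, $h$ is the constant mean of the $X_i$, and we take $\gamma=1$ and $\Sigma_*=\Sigma_X$.

## 4. Proofs

Theorems 1 and 2 are proved together. Put $\tau=m/n$ and $A=L'L$, and let $C$ denote constants that do not depend on $n$.

A function in $\Lambda^s(M)$ with $s>1$ has derivative bounded by $3M$. After enlarging $M$, we may therefore assume $\alpha,\gamma\le1$. We identify a function $g$ with the vector $(g(U_i))_{i\le n}$, and write $X=H+V$, where $H$ has rows $h(U_i)'$.

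The sorting depends only on the $U_i$; let $\mathcal U$ be the $\sigma$-field they generate. Given $\mathcal U$, the sorted $V_i$ are independent and centered, with

$$v_i:=E(|V_i|^2\mid\mathcal U)=v(U_i),\qquad v=S-|h|^2.$$

In Theorem 1, $v$ is the constant $\operatorname{tr}\Sigma_X$. Given all the covariates, the sorted errors are still i.i.d. A sum over all observations, such as $V'X$, $V'\epsilon$ or $\sum v_i$, is unchanged by sorting and so is a sum of i.i.d. terms.

We also use the conditional Markov inequality: a nonnegative variable whose conditional mean is $o_p(n)$ is itself $o_p(n)$.

### 4.1. Technical Lemmas

The rows of $L$ and of $A$ sum to zero, and their $(i,j)$ entries vanish for $|i-j|>m$. By (3) and the Cauchy–Schwarz inequality, $1+2\sum_{k=1}^m|c_k|\le K$ for some constant $K$. Now $(LL')_{ij}=c_{|i-j|}$, and the operator norm of a symmetric matrix is at most its largest absolute row sum. Hence

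$$\|A\|=\|L\|^2=\|LL'\|\le K.\tag{7}$$

Let $\mathcal E=\{i:i\le m\text{ or }i>n-m\}$ be the set of end indices. For $i\notin\mathcal E$, column $i$ of $L$ contains the whole sequence $d$, so

$$A_{ij}=c_{|i-j|}\qquad(i\notin\mathcal E,\ 1\le j\le n).\tag{8}$$

**Lemma 2** *Let $g\in\Lambda^s(M)$ with $0<s\le1$, and let $B$ be $L$ or $A$. For any block $J$ of at most $m$ consecutive rows,*

$$E\sum_{i\in J}(Bg)_i^2\le Cm\tau^{2s}.$$

*Summing over blocks gives $E|Bg|^2\le Cn\tau^{2s}$.*

**Proof.** The rows in $J$ involve only columns $j,\dots,j+r$, for some $j$ and some $r<3m$. They sum to zero, so we may subtract $g(U_j)$ from $g$. By (7),

$$\sum_{i\in J}(Bg)_i^2\le 3mK^2M^2(U_{j+r}-U_j)^{2s}.$$

This settles the case $U_i=i/n$. Otherwise let $F$ be the distribution function of the design. Then $c(U_{j+r}-U_j)\le F(U_{j+r})-F(U_j)$. The right side is a difference of uniform order statistics and has the $\mathrm{Beta}(r,n+1-r)$ law. Its second moment is $r(r+1)/\{(n+1)(n+2)\}\le9\tau^2$. Jensen's inequality finishes the proof. ∎

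**Lemma 3** *If $w_1,\dots,w_n$ are $\mathcal U$-measurable, $0\le w_i\le C$, and $\sum w_i=o_p(n)$, then $\sum v_iw_i=o_p(n)$.*

**Proof.** For every $t>0$,

$$\frac1n\sum v_iw_i\le\frac tn\sum w_i+\frac Cn\sum v_i1\{v_i>t\}.$$

The first term is $o_p(1)$. The mean of the second does not depend on $n$, and it tends to 0 as $t\to\infty$ because $v$ is integrable. ∎

### 4.2. Proof of Lemma 1

Write $AX-V=AH+(A-I)V$. Lemma 2, applied to each column of $H$, gives $|AH|^2=o_p(n)$.

Let $w_i$ be the squared length of column $i$ of $A-I$. Then

$$E\big(|(A-I)V|^2\mid\mathcal U\big)=\sum v_iw_i.$$

By (7) the $w_i$ are bounded, and by (8) they equal $2\sum_{k=1}^mc_k^2$ outside $\mathcal E$. Thus $\sum w_i=O(n/m+m)=o(n)$, and Lemma 3 applies. ∎

### 4.3. Proofs of Theorems

**Proof of Theorems 1 and 2.** Put $R=AX-V$. We have $|R|=o_p(\sqrt n)$ and $|X|=O_p(\sqrt n)$. The Cauchy–Schwarz inequality and the law of large numbers give

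$$\frac{Z'Z}n=\frac{V'X}n+\frac{R'X}n\xrightarrow{P}\Sigma_*.\tag{9}$$

In particular $Z'Z$ is invertible with probability tending to one. Since $L$ annihilates the intercept, on that event

$$Z'Z(\hat\beta-\beta)=X'A(\epsilon+f)=V'\epsilon+R'\epsilon+(LH)'Lf+V'Af.\tag{10}$$

By the central limit theorem for i.i.d. vectors, $V'\epsilon/\sqrt n\xrightarrow{d}N(0,\sigma^2\Sigma_*)$. It remains to show that the other three terms are $o_p(\sqrt n)$.

*The term $R'\epsilon$.* Given the covariates, its mean square is $\sigma^2|R|^2=o_p(n)$.

*The term $(LH)'Lf$.* In Theorem 1, $LH=0$. In Theorem 2, Lemma 2 gives $|LH|\,|Lf|=O_p(n\tau^{\alpha+\gamma})$. This is $o_p(\sqrt n)$ by (5), because $\rho\le\alpha+\gamma$.

*The term $V'Af$.* Put $b=Af$. Given $\mathcal U$, the mean square of $V'b$ is $\sum v_ib_i^2$, and we must show that this is $o_p(n)$. Lemma 2 gives $\sum b_i^2=o_p(n)$. That proves Theorem 1, where $v$ is constant.

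For Theorem 2, note that $|b_i|\le M\sum_j|A_{ij}|$, since the rows of $A$ sum to zero. By (8) this is at most $MK$ outside $\mathcal E$, so Lemma 3 disposes of the indices $i\notin\mathcal E$. If $\sum|d_t|=O(1)$ it disposes of all indices, since $\sum_j|A_{ij}|\le(\sum|d_t|)^2$. Otherwise apply Lemma 2 to the two blocks of $\mathcal E$:

$$\frac1n\sum_{i\in\mathcal E}v_ib_i^2\le\Big(\max_iv_i\Big)\,O_p(\tau^{1+2\alpha}).$$

The right side is $o_p(1)$ in both remaining situations:

- In case (i), $\max v_i\le\sum v_i=O_p(n)$, and $\tau^{1+2\alpha}\le\tau^{2\rho}=o(1/n)$.
- In case (ii) with $E\,S(U_0)^2<\infty$, $\max v_i\le(\sum v_i^2)^{1/2}=O_p(\sqrt n)$, and $\tau^{1+2\alpha}\le\tau^\rho=o(1/\sqrt n)$.

Now (6) follows from (9), (10) and Slutsky's lemma. Every bound depends on $f$ only through $\alpha$ and $M$, which gives the uniformity. ∎

**Proof of Theorem 3.** In model (a) take $\alpha=\gamma=1$, so that $\rho=\alpha+\gamma$ in both models. Condition (5) forces $\rho>1/2$, so its sufficiency is case (ii) of Theorem 2.

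For necessity, recall that $\sum|d_t|\le2$. For such sequences the preceding proof used (5) only for the term $(LH)'Lf$. Hence, under (3) alone,

$$(1+o_p(1))\sqrt n(\hat\beta-\beta)=N_n+\frac{(Lh)'Lf}{\sqrt n},\qquad N_n\xrightarrow{d}N(0,1).\tag{11}$$

We evaluate the last term. Let $(g,s)$ be $(f,\alpha)$ or $(h,\gamma)$. The formula for $g$ defines a Hölder function of order $s$ on the whole line. Put

$$Tg(u)=g(u)-\int_0^1g(u+\tau x)\,dx,$$

so that $|Tg|\le C\tau^s$. By (4),

$$(Lg)_i/d_1=g(U_i)-\frac1m\sum_{t=1}^mg(U_{i+t}).$$

The beta variable $U_{i+t}-U_i$ has mean $t/(n+1)\in[(t-1)/n,\,t/n]$ and variance at most $m/n^2$. So for $(t-1)/m\le x\le t/m$,

$$E(U_{i+t}-U_i-\tau x)^2\le(m+1)/n^2=o(\tau^2).$$

Hölder continuity and Jensen's inequality now give $E\{(Lg)_i/d_1-Tg(U_i)\}^2=o(\tau^{2s})$, uniformly in $i$. Since $d_1\to1$, the Cauchy–Schwarz inequality yields

$$\frac{(Lh)'Lf}n=\frac1n\sum_{i=1}^{n-m}Th(U_i)\,Tf(U_i)+o_p(\tau^\rho)=\int_0^1Th\,Tf\,du+o_p(\tau^\rho).\tag{12}$$

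For the second equality, each summand is $O(\tau^\rho)$, so we may add the $m$ missing ones and apply Chebyshev's inequality to an i.i.d. sum.

In model (a) the integral equals $\tau^2/4$. For model (b), note that $T$ multiplies $e^{2\pi\mathrm iku}$ by $\mu(k\tau)$, where $\mu(y)=1-\int_0^1e^{2\pi\mathrm iyx}dx$. For $y\ge1$ we have $|\mu(y)|\ge1-1/\pi>1/2$. By orthogonality,

$$\int_0^1Th\,Tf\,du=\frac12\sum_{j\ge0}2^{-j\rho}|\mu(2^j\tau)|^2\ge\frac{\tau^\rho}{32},$$

where we kept only the term with $1\le2^j\tau<2$.

Suppose that (5) fails. By (12), there are $\kappa>0$ and a subsequence along which the last term of (11) exceeds $\kappa$ with probability tending to one. Along this subsequence,

$$\limsup P(\hat\beta\le\beta)\le P\{N(0,1)\le-\kappa\}<\tfrac12 .$$

This rules out the limit $N(0,1)$. ∎
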